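# A Short No-Regret Proof for Online Scheduling with Multi-Stage Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a platform that serves $K$ tasks of random types. Each task is an unknown episodic Markov decision process (MDP), and the platform is judged by its reward-to-cost ratio. Xu, Guo, Shao and Liu proposed the RM²VI algorithm for this problem and gave an $O(K^{3/4})$ regret bound, using a Lyapunov drift argument that couples learning with decision-making. We give a short proof that has no such coupling. The ratio update telescopes, so it suffices to bound the ratio estimate from below, and that bound follows from optimism alone. The only concentration tool is Hoeffding's inequality. The printed result needs two qualifications: the truncation levels must use the remaining horizon, and the constant in the gap bound (though not in the regret bound) must depend on the horizon. We prove that both are necessary.

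## 1 Introduction

A server that processes heterogeneous jobs often cares about reward per unit of resource. When jobs have several stages, it must learn both how each type of job evolves and what a unit of resource is worth. RM²VI [Xu *et al.*, 2025] learns the first by optimistic value iteration and the second by a Robbins–Monro iterate $\theta_k$, which estimates the optimal ratio $\theta^*$. Their main theorem gives regret $O(\sqrt{HMAS}\,T^{3/4})$ for $M$ task types, $S$ states, $A$ actions, $H$ steps per task and $T=HK$.

The original proof, the only one we know, has seven lemmas. It introduces an intermediate optimistic ratio, proves two optimism inequalities, and bounds the reward and cost errors separately. It then controls $\mathbb E(\theta_k-\theta^*)^2$ through a drift inequality that contains the estimation error. The authors single out this coupling as a key difficulty. Our contributions are as follows.

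**A Decoupled Proof:** Estimation error is needed in the drift only to keep $\theta_k$ from rising too far *above* $\theta^*$, and we show that no such control is required. A one-line identity splits the loss on each task into two terms. One is a sum of Bellman residuals, whose bound does not depend on how $\theta_k$ moves. The other is handled by telescoping and a linear recursion that contains no estimation error. We use no Lyapunov function, no intermediate ratio and no earlier regret theorem.

**A Stronger Bound:** The argument covers every constant learning rate. At the original rate, the coefficient of $K^{3/4}$ in the regret does not depend on $M$, $S$ or $A$. A smaller rate gives regret of order $K^{2/3}$.

**Necessary Qualifications:** The printed algorithm truncates at $Hr_{\max}$ and $Hc_{\min}$ in every step. We replace $H$ by the number of remaining steps, because either printed level can cause linear regret. We also show that the constant in the original gap bound cannot be independent of $H$. These facts are proved in Section 6 and are not used in the main proof.

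## 2 Related Work

**Ratio maximization** through the payoff "reward minus $\theta$ times cost" is classical [Dinkelbach, 1967]. For single-stage tasks with known rewards and costs, [Neely, 2021] learns $\theta$ by the iteration of [Robbins and Monro, 1951] and bounds its mean squared error. Our inequality (9) is the optimistic version of an inequality of his, and a $K^{-1/3}$ gap for a tuned constant learning rate is already known in his setting. [Xu *et al.*, 2024] extend the mean-square analysis to bandit feedback, and [Xu *et al.*, 2025] extend it to MDPs.

**One-sided control** of a ratio estimate appears in [Wei and Neely, 2016], the closest precedent we know for our argument. They study a different update with known conditional means and prove asymptotic near-optimality using exponential supermartingales. Telescoping an update is also standard for virtual queues [Neely, 2010]. Our observation is that these two ideas remove the coupling in RM²VI and give a finite-time bound.

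**Optimistic value iteration** is analyzed here along the usual lines: backward induction, Bellman residuals and a sum over visit counts [Jaksch *et al.*, 2010; Azar *et al.*, 2017], together with an $\ell_1$ deviation bound as in [Weissman *et al.*, 2003]. We prove each of these steps below.

## 3 System Model

Task $k\in[K]$ has a type $m_k$, drawn i.i.d. from an unknown distribution, and an initial state $s_1^k\sim\mu(m_k)$. At step $h\in[H]$ of a task of type $m$, action $a$ in state $s$ yields a reward $r_h(m,s,a)\in[r_{\min},r_{\max}]$ and a cost $c_h(m,s,a)\in[c_{\min},c_{\max}]$, where $r_{\min}\ge0$ and $c_{\min}>0$. Both are then observed, and the next state is drawn from the unknown kernel $\mathbb P_h(\cdot\mid m,s,a)$. Put
$$\theta_{\min}=r_{\min}/c_{\max},\qquad \theta_{\max}=r_{\max}/c_{\min},\qquad B=(1+\theta_{\max})c_{\max}.$$

Among the finitely many policies $\{\pi_h:\mathcal M\times\mathcal S\to\mathcal A\}$, let $\pi^*$ maximize the ratio of expected reward to expected cost on a random task. Denote these two expectations by $v^*$ and $w^*$, so that $\theta^*=v^*/w^*$. Let $V_h^*(m,s)$ and $W_h^*(m,s)$ be the reward and cost value functions of $\pi^*$, which vanish at $h=H+1$.

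**Convergence Gap & Regret:** Let $X_k$ and $Y_k$ be the total reward and cost of task $k$. By dynamic programming with the payoff $r-\theta^*c$, every scheduler has $\mathbb E[X_k-\theta^*Y_k]\le0$. Hence
$$Gap(K):=\left|\theta^*-\frac{\sum_k\mathbb EX_k}{\sum_k\mathbb EY_k}\right|\le\frac1{Tc_{\min}}\sum_{k=1}^K\mathbb E[\theta^*Y_k-X_k].\tag{1}$$
The regret is $\mathcal R(K)=K\cdot Gap(K)$.

## 4 The Algorithm

### 4.1 Stochastic Approximation

Fix any $\theta_1\in[\theta_{\min},\theta_{\max}]$. Before task $k$, RM²VI uses $\theta_k$ and the past data to compute reward estimates $\hat Q_{k,h},\hat V_{k,h}$ and cost estimates $\check C_{k,h},\check W_{k,h}$. At each step it plays an action maximizing $\hat Q_{k,h}-\theta_k\check C_{k,h}$, with ties broken in a fixed order. Write
$$\hat U_{k,h}=\hat V_{k,h}-\theta_k\check W_{k,h},\qquad g_k=\hat U_{k,1}(m_k,s_1^k).$$
The ratio estimate is updated by the projected step
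$$\theta_{k+1}=[\theta_k+\eta g_k]_{\theta_{\min}}^{\theta_{\max}}.\tag{2}$$
The original learning rate is $\eta=1/(c_{\min}\sqrt K)$.

### 4.2 Double-Optimistic Value Iteration

Let $n_h=H-h+1$. For a tuple $(h,m,s,a)$, let $N$ be its number of visits before task $k$, and let $\hat{\mathbb P}$ be its empirical next-state distribution. We omit the tuple from the notation. Starting from $\hat V_{k,H+1}=\check W_{k,H+1}=0$, set
$$\begin{aligned}\hat Q_{k,h}&=\min\{n_hr_{\max},\ r+\hat{\mathbb P}\hat V_{k,h+1}+\beta(N)\},\\ \check C_{k,h}&=\max\{n_hc_{\min},\ c+\hat{\mathbb P}\check W_{k,h+1}-\beta(N)\}.\end{aligned}\tag{3}$$
Then $\hat V_{k,h}$ and $\check W_{k,h}$ are the values of $\hat Q_{k,h}$ and $\check C_{k,h}$ at the greedy action. Unvisited tuples receive $n_hr_{\max}$ and $n_hc_{\min}$. The estimates are defined for all types, although only those of type $m_k$ need to be computed.

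The bonus is $\beta(N)=H\sqrt{L/N}$ with $L=\log(SAT/\iota)$. The original paper leaves $\iota$ unspecified. We take it polynomially small, so that
$$L=\lambda\ell,\qquad \ell=\log(2MSAT),$$
for any constant $\lambda\ge4B^2$.

Backward induction in (3) shows that, always,
$$\hat V_{k,h}\in[n_hr_{\min},n_hr_{\max}],\qquad \check W_{k,h}\in[n_hc_{\min},n_hc_{\max}],\qquad |\hat U_{k,h}|\le BH.\tag{4}$$

## 5 Theoretical Results

Constants in $O(\cdot)$ depend only on $r_{\max},c_{\min},c_{\max}$ and $\lambda$. Those in $O_H(\cdot)$ may also depend on $H$. No logarithmic factors are hidden.

**Theorem 1.** *For all $K\ge1$ and $\eta>0$, RM²VI satisfies*
$$Gap(K)=O\left(\sqrt{\eta H}+\frac1{\eta T}+H\sqrt{\frac{MSA(S+L)}K}\right).\tag{5}$$
*In particular, if $\eta=1/(c_{\min}\sqrt K)$ and $K\ge HM^2S^2A^2$, then*
$$Gap(K)=O_H\big(\sqrt{HMAS}\,T^{-1/4}\big),\qquad \mathcal R(K)=O\big(\sqrt{HMAS}\,T^{3/4}\big).\tag{6}$$

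Statement (6) is Theorem 1 of [Xu *et al.*, 2025], with the dependence of the constants made explicit. Section 6.2 shows that the subscript $H$ cannot be removed in general. By (5), it can be removed when $K\ge H^3(S+L)^2$, provided that either $H\le(MSA)^2$ or the learning rate is changed to $1/(c_{\min}\sqrt T)$. Taking $\eta=K^{-2/3}/H$ instead makes the first two terms of (5) equal to $K^{-1/3}$.

### 5.1 Proof of Theorem 1

If $\eta Hc_{\max}>1$, then (5) follows from $Gap(K)\le\theta_{\max}$. So assume $\eta Hc_{\max}\le1$. The proof rests on the identity
$$\theta^*Y_k-X_k=\underbrace{(\theta^*-\theta_k)Y_k-g_k}_{\text{decision error }d_k}\ +\ \underbrace{g_k-(X_k-\theta_kY_k)}_{\text{estimation error }e_k}.\tag{7}$$

**Lemma 1.** *If $\eta Hc_{\max}\le1$, then $\frac1T\sum_k\mathbb Ed_k\le O\big(\sqrt{\eta H}+1/(\eta T)\big)$.*

**Lemma 2.** *We have $\frac1T\sum_k\mathbb Ee_k\le O\big(H\sqrt{MSA(S+L)/K}\big)$.*

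Substituting (7) and these two lemmas into (1) gives (5).

If $K\ge HM^2S^2A^2$, then $S\le\sqrt K$ and $\ell\le\log(2K^2)$, so $S+L=O(\sqrt K)$. With $\eta=1/(c_{\min}\sqrt K)$, every term of (5) is therefore $O(H\sqrt{MSA}\,K^{-1/4})$. This gives (6), because
$$H\sqrt{MSA}\,K^{-1/4}=H^{3/4}\sqrt{HMAS}\,T^{-1/4},\qquad H\sqrt{MSA}\,K^{3/4}\le\sqrt{HMAS}\,T^{3/4}.\qquad\blacksquare$$

Lemmas 1 and 2 are independent of each other. Each uses one part of the following lemma, which is proved in Section 5.4.

**Lemma 3.** *There is an event $\mathcal E$ of probability at least $1-3/K$ on which, for all $k$ and $h$:*

*(i) $\hat U_{k,h}\ge V_h^*-\theta_kW_h^*$ pointwise;*

*(ii) $\|\hat{\mathbb P}-\mathbb P\|_1\le2\sqrt{(S+\ell)/N}$ at every tuple with $N\ge1$.*

### 5.2 Analysis of Estimation Errors

We prove Lemma 2. At the tuple visited in step $h$ of task $k$, define the Bellman residual
$$\delta_{k,h}=\hat U_{k,h}(m_k,s_h^k)-(r-\theta_kc)-\mathbb P\hat U_{k,h+1}.$$
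Given the history up to that step, $\hat U_{k,h+1}(m_k,s_{h+1}^k)$ has mean $\mathbb P\hat U_{k,h+1}$. Summing over $h$ therefore gives $\mathbb Ee_k=\sum_h\mathbb E\delta_{k,h}$.

By (4), $\delta_{k,h}\le3BH$ always. If $N\ge1$, dropping the truncations in (3) gives
$$\delta_{k,h}\le(1+\theta_k)\beta(N)+BH\|\hat{\mathbb P}-\mathbb P\|_1.$$
By Lemma 3(ii), on $\mathcal E$ we thus have $\delta_{k,h}\le O\big(H\sqrt{(S+L)/(N+1)}\big)$ for all $N\ge0$.

A tuple $z$ that is visited $\nu_z$ times in total has counts $0,\dots,\nu_z-1$ at those visits. There are $HMSA$ tuples and $T$ visits, so Cauchy–Schwarz gives
$$\sum_{k,h}\frac1{\sqrt{N+1}}\le2\sum_z\sqrt{\nu_z}\le2\sqrt{HMSA\,T}=2T\sqrt{MSA/K}.$$
This is the claimed bound on $\mathcal E$. The complement of $\mathcal E$ adds at most $9BH/K$ to $\frac1T\sum_k\mathbb Ee_k$, which the bound absorbs. $\blacksquare$

### 5.3 Analysis of Decision Errors

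We prove Lemma 1.

**The update telescopes.** Write $g_k=\hat V-\theta_k\check W$. By (4), $\eta\check W\le1$ and $\hat V/\check W\in[\theta_{\min},\theta_{\max}]$. Hence
$$\theta_k+\eta g_k=(1-\eta\check W)\,\theta_k+\eta\check W\cdot(\hat V/\check W)$$
is a convex combination of points of that interval, and the projection in (2) never acts. It follows that $-\sum_kg_k=(\theta_1-\theta_{K+1})/\eta$, so
$$\sum_kd_k\le\frac{\theta_{\max}}\eta+Hc_{\max}\sum_k(\theta^*-\theta_k)_+.\tag{8}$$

**Optimism bounds $\theta_k$ from below.** Let $\bar g_k$ be the conditional mean of $g_k$ given the first $k-1$ tasks. It is the average of $\hat U_{k,1}$ over the distribution of the type and initial state. On $\mathcal E$, Lemma 3(i) gives
$$\bar g_k\ge v^*-\theta_kw^*=w^*(\theta^*-\theta_k).\tag{9}$$
With $\rho=1-\eta w^*\in[0,1)$, this implies
$$\theta^*-\theta_{k+1}\le\rho(\theta^*-\theta_k)+\eta(\bar g_k-g_k).$$
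Unrolling the recursion, we obtain on $\mathcal E$
$$\theta^*-\theta_k\le\rho^{k-1}\theta_{\max}+Z_k,\qquad Z_k:=\eta\sum_{j<k}\rho^{k-1-j}(\bar g_j-g_j).$$
On the whole probability space, the terms $\bar g_j-g_j$ are martingale differences of variance at most $B^2H^2$. Since $w^*\ge Hc_{\min}$,
$$\mathbb EZ_k^2\le\frac{\eta^2B^2H^2}{1-\rho}\le\frac{B^2\eta H}{c_{\min}}.$$
Outside $\mathcal E$ we use $\theta^*-\theta_k\le\theta_{\max}$. Altogether,
$$\sum_k\mathbb E(\theta^*-\theta_k)_+\le\frac{\theta_{\max}}{\eta Hc_{\min}}+KB\sqrt{\frac{\eta H}{c_{\min}}}+3\theta_{\max}.$$
Substituting into (8) and using $Hc_{\max}\le1/\eta$ gives $\sum_k\mathbb Ed_k\le O(1/\eta+T\sqrt{\eta H})$. $\blacksquare$

### 5.4 Analysis of Optimism

We prove Lemma 3. Define the deterministic functions
$$U_h^\theta=V_h^*-\theta W_h^*\quad(0\le\theta\le\theta_{\max}),\qquad F_h^\theta=\min\Big\{Hc_{\max},\frac{n_hr_{\max}-U_h^\theta}\theta\Big\}\quad(\theta>0).$$
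The second family is needed because (3) truncates rewards and costs separately. Let $\mathcal E$ be the event that (ii) holds and that, for all $k$, all visited tuples and all $\theta$,
$$|(\hat{\mathbb P}-\mathbb P)U_{h+1}^\theta|\le\beta(N),\qquad|(\hat{\mathbb P}-\mathbb P)F_{h+1}^\theta|\le\beta(N).\tag{10}$$

**Probability of $\mathcal E$.** Fix $h$ and $m$. The vectors $U_h^\theta\in\mathbb R^S$ form a segment. Each coordinate of $F_h^\theta$ is affine and nondecreasing in $1/\theta$ until it reaches $Hc_{\max}$, and is constant afterwards. So the vectors $F_h^\theta$ lie on a polygonal path with at most $S+1$ vertices. By convexity, it suffices to check (10) on $S+3$ fixed vectors per tuple, each with entries in $[-BH,BH]$. Likewise, $\|\hat{\mathbb P}-\mathbb P\|_1$ is the maximum of $(\hat{\mathbb P}-\mathbb P)f$ over the $2^S$ sign vectors $f$.

Draw in advance $K$ i.i.d. next states for each tuple, to be used at its successive visits. Hoeffding's inequality [Hoeffding, 1963] states that the mean of $N$ i.i.d. variables in $[-b,b]$ exceeds its expectation by more than $t$ with probability at most $e^{-Nt^2/(2b^2)}$. For a fixed tuple and a fixed $N\in[K]$, the failure probability is therefore at most
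$$2(S+3)e^{-L/(2B^2)}+2^Se^{-2(S+\ell)}\le9Se^{-2\ell}.$$
A union bound over the $MSAT$ such pairs gives $\Pr(\mathcal E^c)\le3/K$.

**Proof of (i).** Work on $\mathcal E$. Fix $k$ and $m$, omit them, and put $\theta=\theta_k$. The claim is trivial at step $H+1$. Assume $\hat U_{h+1}\ge U_{h+1}^\theta$. Since the algorithm is greedy, it suffices to show that, at the action $\pi_h^*(s)$,
$$\hat Q_h-\theta\check C_h\ge r-\theta c+\mathbb PU_{h+1}^\theta=U_h^\theta(s).\tag{11}$$

1) Suppose $\hat Q_h<n_hr_{\max}$. Then $\hat Q_h=r+\hat{\mathbb P}\hat V_{h+1}+\beta(N)$, while $\check C_h\le c+\hat{\mathbb P}\check W_{h+1}$ by (4). The left side of (11) is thus at least $r-\theta c+\hat{\mathbb P}U_{h+1}^\theta+\beta(N)$, and (10) gives (11).

2) Suppose $\hat Q_h=n_hr_{\max}$. If $\theta=0$ or $\check C_h=n_hc_{\min}$, then (11) is immediate. Otherwise, the induction hypothesis and (4) give $\check W_{h+1}\le F_{h+1}^\theta$. By (3) and (10),
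$$\check C_h\le c+\mathbb PF_{h+1}^\theta\le c+\big(n_{h+1}r_{\max}-\mathbb PU_{h+1}^\theta\big)/\theta.$$
Hence $\hat Q_h-\theta\check C_h\ge r_{\max}-\theta c+\mathbb PU_{h+1}^\theta$, which implies (11). $\blacksquare$

This completes the proof of Theorem 1.

## 6 Examples

This section shows that the two qualifications are necessary.

### 6.1 Truncation Levels

Both examples have $H=A=2$ and $M=1$.

**The cost floor cannot be $Hc_{\min}$.** Take one state. Both first-step actions have $(r,c)=(1,1)$, and the second-step actions have $(2,1)$ and $(3,2)$. With the floor $Hc_{\min}=2$, both second-step actions always have $\check C=2$. The action $(3,2)$ has $\hat Q\ge3$, so the optimal action $(2,1)$ is played only while its bonus is at least $1$. This happens $O(\log K)$ times. Hence $Gap(K)\to\frac32-\frac43>0$, whichever reward cap is used.

**The reward cap cannot be $Hr_{\max}$.** Use the corrected cost floor, and let all rewards equal $1$. Both first-step actions cost $10$, and they lead to states $s$ and $s'$ respectively. The second-step actions cost $10$ and $14$ at $s$, and both cost $11$ at $s'$. Thus $1/14\le\theta_k\le1/10$.

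Both first-step actions have $\hat Q=2$, and the one leading to $s'$ has $\check C\le21$. So when the action of cost $14$ has count $N\ge1$, it can be played only if $24-2\beta(N)\le21$. Its bonus therefore never falls below $3/(2\sqrt2)>1$, and under the cap $Hr_{\max}=2$ it always has $\hat Q=2$. The action of cost $10$ at $s$ is then played only while its bonus is at least $1-4\theta_k\ge0.6$, which happens $O(\log K)$ times. Hence $\liminf_K Gap(K)\ge\frac2{20}-\frac2{21}>0$.

### 6.2 Dependence on the Horizon

**Proposition 1.** *Let $\eta=1/(c_{\min}\sqrt K)$. For every $H$ and all sufficiently large $K$, there is an instance with $M=A=2$, $S=1$, reward range $[1,5]$ and cost range $[1,2]$ on which $Gap(K)\ge10^{-6}\sqrt H\,K^{-1/4}$.*

Here $\sqrt{HMAS}\,T^{-1/4}=2H^{1/4}K^{-1/4}$, so the constant in the gap bound must grow with $H$. The proposition also shows that the first term of (5) is sharp at this learning rate.

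*Proof.* Fix $H$ and let $K\to\infty$. Put $\alpha=H/\sqrt K$, $\sigma=\sqrt\alpha$ and $\epsilon=\sigma/16$, and write $\langle f\rangle=\frac1K\sum_k\mathbb Ef_k$. The types $\zeta=\pm1$ are equally likely. At each step, the two actions have $(r,c)=(2+\zeta,1)$ and $(4+\zeta-\epsilon,2)$. Let $q_k$ be the fraction of steps of task $k$ that use the second action. Then $\theta^*=2$ and
$$Gap(K)=\frac{\epsilon\langle q\rangle}{1+\langle q\rangle}\ge\frac{\sigma\langle q\rangle}{32}.$$

Set $x_k=\theta_k-2$, $p_k=(-x_k-\epsilon)_+$ and $u_k=g_k/H-\zeta_k+x_k$. With one state, (3) and (4) give $\hat U_{k,h}\ge\max_a(r-\theta_kc)+\hat U_{k,h+1}$. This and the definition of $e_k$ yield
$$0\le p_k\le u_k\le q_kp_k+e_k/H.$$
As in Section 5.3, the projection never acts, so $x_{k+1}=(1-\alpha)x_k+\alpha\zeta_k+\alpha u_k$. Define $z_1=x_1$ and $z_{k+1}=(1-\alpha)z_k+\alpha\zeta_k$. Unrolling gives $x_k\ge z_k$ and $\langle x-z\rangle\le\langle u\rangle$. In particular, $p_k\le|z_k|$ and $(-z_k)_+\le\epsilon+p_k+x_k-z_k$. By Cauchy–Schwarz and Lemma 2,
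$$\langle(-z)_+\rangle\le\epsilon+2\langle u\rangle\le\epsilon+2\sqrt{\langle q\rangle\langle z^2\rangle}+o(\sigma).\tag{12}$$

We have $|\mathbb Ez_k|\le3(1-\alpha)^{k-1}$ and $1/(\alpha K)\le\alpha$. The variable $R=z_k-\mathbb Ez_k$ is a weighted sum of independent signs. Its variance is at most $\alpha$, and is at least $\alpha/4$ once $k\ge1+1/\alpha$. Since $\mathbb ER^4\le3(\mathbb ER^2)^2$, symmetry and Hölder's inequality give $\mathbb E(-R)_+\ge\frac12\sqrt{\mathbb ER^2/3}\ge\sigma/7$ for those $k$.

Hence $\langle z^2\rangle\le10\sigma^2$ and, for large $K$, $\langle(-z)_+\rangle\ge\sigma/8$. Now (12) forces $\langle q\rangle\ge1/10240-o(1)$, which proves the claim. $\blacksquare$

## 7 Conclusion

The regret bound for RM²VI does not require showing that its ratio estimate converges. Because the update telescopes, a lower bound on the estimate is enough, and optimism against one fixed policy supplies it. Learning the MDPs then contributes only an additive error of order $\sqrt{(\log K)/K}$. The $K^{-1/4}$ gap comes from the choice of learning rate.
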